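# Hop Lower Bounds for Nonlinear Graph Neural Networks That Create No Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-variant graph filters show that a local architecture can create graph frequencies while remaining linear. We ask whether it can be nonlinear while creating none. Consider scalar signals on a connected graph with $N\ge3$ nodes, radius $r$ and diameter $D$, described by a symmetric matrix with distinct eigenvalues. For almost every choice of weights, we prove that a nonlinear Lipschitz map that creates no frequencies has a node whose output depends on at least $N-1$ input values. It therefore needs at least $r-1$ hops, and $r$ hops suffice. If the map is only continuous and the eigenvectors have no zero entries, it needs at least $\max\{\lfloor r/2\rfloor,\lceil D/3\rceil\}$ hops. We construct weighted Laplacians that attain both terms. Finally, for white Gaussian inputs and delocalized eigenvectors, the energy that a local Lipschitz map creates at a frequency is close to the error of its best convolutional approximation at that frequency.

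## 1. Introduction

Graph neural networks (GNNs) process graph signals by alternating convolutional filters with nonlinear activation functions. In graph signal processing, their advantage over filters is often explained in spectral terms. A convolution only rescales the frequencies present in its input, whereas an activation moves energy to other frequencies, where it may be processed more stably. This explanation is due to Mallat [2] and was carried over to graphs in [3].

An activation thus does two things at once: it makes the architecture nonlinear, and it creates frequencies. Gama, Anderson and Sojoudi [1] separated these effects by means of node-variant graph filters (NVGFs), which are local and linear and still create frequencies. They compared architectures that have neither effect, frequency creation alone, and both effects. They also showed that, when the eigenvectors have no zero entries, the only NVGFs that create no frequencies are convolutions [1, proof of Corollary 2].

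A full separation calls for a fourth architecture, one that is nonlinear and creates no frequencies. We study how many hops of communication it requires. Equivalently, we ask how far the characterization of convolutions in [1] extends beyond linear filters. Our contributions are the following, all for connected graphs with distinct eigenvalues.

**(C1)** For almost every choice of weights, we prove that a Lipschitz map that creates no frequencies is a convolution whenever each node ignores two input values. The least number of hops for a nonlinear one is then the radius $r$ or $r-1$.

**(C2)** For continuous maps on at least three nodes, and eigenvectors without zero entries, we prove the lower bound $\max\{\lfloor r/2\rfloor,\lceil D/3\rceil\}$, where $D$ is the diameter.

**(C3)** For every $K\ge1$, we construct a weighted Laplacian with $r=2K$ and $D=3K$ on which a polynomial map attains this bound.

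**(C4)** For local Lipschitz maps and white Gaussian inputs, we estimate the energy created at each frequency. The error depends on the localization of the eigenvector, and its order is optimal.

Under these assumptions, then, the separation of [1] works in only one direction for architectures with few hops. All proofs are given in the appendices.

**Related work.** NVGFs were introduced in [4]. The spectral effect of a *pointwise* nonlinearity has been studied for random processes [5], for the discriminability of single-layer GNNs [6], and between irreducible representations [7]. Here each node may apply its own function to its entire neighborhood, so the frequencies created at different nodes can cancel.

The nonlinear spectral filters of Lin, Talmon and Levie [8] are built from global spectral projections, and commute with the unitary operators that commute with the graph. When the eigenvalues are distinct, this equivariance rules out frequency creation. Our bounds therefore also limit local implementations of such filters. We know of no earlier hop lower bound for nonlinear maps that create no frequencies.

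Our genericity condition is the graph version of Chebotarëv's nonvanishing minors property, which underlies Tao's uncertainty principle [9]. Deducing it from a Galois group is an idea of Emmrich [10]. Appendix C uses elimination by finite differences, as in the classical proof of the Darmois–Skitovich theorem [11]. The quantity in Section 5 is modeled on the noise power ratio test for amplifiers.

## 2. Local Graph Maps

Let $\mathcal G$ be a connected undirected graph on nodes $\{1,\dots,N\}$, with $N\ge2$. As in [1], a graph matrix description (GMD) is a matrix $S\in\mathbb R^{N\times N}$ whose off-diagonal entries vanish outside the edges. We assume that $S$ is symmetric with distinct eigenvalues. Write $d(a,b)$ for the hop distance, $\mathcal B(a,K)=\{b:d(a,b)\le K\}$, and $e_a$ for the indicator vector of node $a$. The radius and the diameter are

$$r=\min_a\max_b d(a,b),\qquad D=\max_{a,b}d(a,b).$$

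A map $\Phi:\mathbb R^N\to\mathbb R^N$ is *$K$-local* if, for every node $t$, the output $\Phi_t(x)$ depends only on the entries of $x$ in $\mathcal B(t,K)$. Two examples are the linear shift-invariant graph filter (LSIGF), or convolution, and the NVGF:

$$H^{\rm lsi}(S)x=\sum_{k=0}^K h_kS^kx,\qquad H^{\rm nv}(S)x=\sum_{k=0}^K\operatorname{diag}(h^{(k)})S^kx.$$

A GNN with scalar input and output, pointwise activations and filters of orders $K_1,K_2,\dots$ is $K$-local with $K=\sum_\ell K_\ell$, whatever its number of hidden features. It is Lipschitz when its activations are. Throughout, Lipschitz means globally Lipschitz in $x$ for the Euclidean norm.

Locality restricts only the signal values that a node can read. The functions $\Phi_t$ may differ between nodes and may be designed with full knowledge of $S$.

## 3. Frequency Analysis

Let $S=V\operatorname{diag}(\lambda)V^{\mathsf T}$, where $V$ has orthonormal columns $v_1,\dots,v_N$. The graph Fourier coefficients of the input and the output are

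$$\tilde x_i=v_i^{\mathsf T}x,\qquad F_i(x)=v_i^{\mathsf T}\Phi(x).$$

Following [1, Sec. 3], we say that $\Phi$ *creates no frequencies* if

$$\tilde x_i=0\ \Longrightarrow\ F_i(x)=0\qquad\text{for all }x\in\mathbb R^N\text{ and all }i. \tag{1}$$

An affine map satisfying (1) fixes $0$ and sends each $v_i$ to a multiple of itself. Since the eigenvalues are distinct, it is a LSIGF.

Let $K_{\rm lip}(S)$ be the least $K$ for which a nonlinear $K$-local Lipschitz map satisfies (1). Define $K_{\rm cont}(S)$ in the same way for continuous maps. If every node is within $r$ hops of $c$, the piecewise linear map

$$\Phi(x)=e_c\,\min_i|\tilde x_i|$$

is nonlinear, $1$-Lipschitz and $r$-local, and it satisfies (1). Hence

$$K_{\rm cont}(S)\le K_{\rm lip}(S)\le r. \tag{2}$$

Each lower bound uses one of two assumptions.

- **(A1)** No entry of $V$ is zero.
- **(A2)** Every square submatrix of $V$ is nonsingular.

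Assumption (A1) is the one used in [1] and [4]. Assumption (A2) is stronger, but it is typical on every graph.

**Proposition 1 (Generic weights).** *Fix a connected graph. The eigenvalues are distinct and (A2) holds for Lebesgue-almost every symmetric GMD. The same is true of the Laplacian, for almost every choice of positive edge weights.*

The main result needs no information about the geometry of the graph.

**Theorem 2 (Lipschitz maps).** *Assume (A2), and let $\Phi$ be a Lipschitz map that creates no frequencies. If each $\Phi_t$ is independent of at least two entries of $x$, then $\Phi$ is a LSIGF.*

The ignored entries may vary from node to node. Every node $t$ has a node at distance $r-1$ and another at distance $r$, so Theorem 2 and (2) give the following.

**Corollary 3 (Number of hops).** *Under (A2), $r-1\le K_{\rm lip}(S)\le r$. If, in addition, every node has at least two nodes at distance $r$ or more, then $K_{\rm lip}(S)=r$.*

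In particular, under (A2), a ReLU GNN of total filter order at most $r-2$ either creates frequencies or computes exactly a convolution. No choice of width, biases or node-dependent taps gives a third outcome.

The number two in Theorem 2 cannot be lowered in general. For the Laplacian of a single edge, the eigenvectors are $(1,\pm1)/\sqrt2$, and the pointwise $\tanh$ satisfies (1). The Lipschitz condition is also needed. The map $\Phi(x)=\sin(x_1)\,x$ satisfies (1), and each node reads at most two values.

## 4. Removing the Lipschitz Condition

In the last example, the value $x_1$ must still travel to every node. The next result shows that long-range communication is necessary for all continuous maps, even under the weaker assumption (A1).

**Theorem 4 (Continuous maps).** *Assume (A1) and $N\ge3$. Then*

$$K_{\rm cont}(S)\ge\max\{\lfloor r/2\rfloor,\ \lceil D/3\rceil\},\qquad K_{\rm lip}(S)\ge\lfloor D/2\rfloor.$$

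By (2), the second bound is an equality whenever $D=2r$. The constants $1/2$ and $1/3$ in the first bound are optimal as well.

**Theorem 5 (Half the radius can suffice).** *For every $K\ge1$ there is a positively weighted graph with $r=2K$ and $D=3K$ whose Laplacian $S$ has distinct eigenvalues, satisfies (A1), and admits a nonlinear $K$-local polynomial map that creates no frequencies. Consequently $K_{\rm cont}(S)=K$, whereas $K_{\rm lip}(S)\ge\lfloor3K/2\rfloor$.*

The graph consists of a dense core with pendant paths. The core uses its signal values to select a convolution, and most of these values are out of reach of the path nodes. The selection is made so that the output on every path is exactly zero. The path nodes can therefore produce the correct output without learning which convolution was chosen.

## 5. Measuring the Created Frequency Content

Condition (1) is exact, so one may hope to satisfy it approximately with few hops. We now estimate how much content a local map creates.

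**Problem statement.** Let $x\sim\mathcal N(0,I)$. Remove frequency $i$ from the input and measure the output energy at that frequency:

$$\mathcal C_i(\Phi)=\mathbb E\big[F_i(x-\tilde x_iv_i)^2\big].$$

We compare it with

$$\mathcal E_i(\Phi)=\min_{h\in\mathbb R}\mathbb E\big[(F_i(x)-h\tilde x_i)^2\big].$$

The sum $\sum_i\mathcal E_i(\Phi)$ is the mean squared error of the best LSIGF approximation of $\Phi$, of any order. The localization of $v_i$ is measured by

$$\delta_i=\max_a\sum_{t\in\mathcal B(a,K)}V_{ti}^2 .$$

**Theorem 6 (Created energy).** *If $\Phi$ is $K$-local and $L$-Lipschitz, then for every $i$,*

$$\Big|\sqrt{\mathcal C_i(\Phi)}-\sqrt{\mathcal E_i(\Phi)}\Big|\le L\sqrt{\delta_i}. \tag{3}$$

*Moreover, if $\Psi$ is the best affine approximation of $\Phi$ in mean square, then*

$$\mathcal E_i(\Phi)=\mathcal C_i(\Psi)+\mathbb E\Big[\big(v_i^{\mathsf T}(\Phi(x)-\Psi(x))\big)^2\Big]. \tag{4}$$

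Neither (A1) nor (A2) is needed here. For the constant eigenvector of a Laplacian, $\delta_i=\max_a|\mathcal B(a,K)|/N$. For the Laplacian of the unweighted path, $\delta_i\le2(2K+1)/N$ at every frequency.

Under (A1), every matrix is a NVGF of order at most $N-1$ [4]. Then $\Psi$ is the optimal unbiased NVGF estimator in the sense of [1, Sec. 4], with unrestricted order. When $\delta_i$ is small, (3) and (4) say that $\Phi$ creates approximately the energy created by this estimator plus all of the estimation error at that frequency.

**Proposition 7 (Optimal order).** *There is a sequence of Laplacians and $1$-local maps with $L=2$ for which, at the constant eigenvector, $\delta_i\to0$ and the left side of (3) is at least $L\sqrt{\delta_i}/8$.*

## 6. Conclusion

We asked whether nonlinearity can be isolated from frequency creation, in the way that NVGFs isolate frequency creation from nonlinearity. For Lipschitz maps and generic weights, this takes as many hops as the radius of the graph, up to one hop. For continuous maps under (A1), the worst-case savings are those attained in Theorem 5. The results concern scalar signals and distinct eigenvalues, and the hop bounds say little on graphs of very small radius. We leave open whether Corollary 3 holds under (A1) alone, and whether its lower bound holds for continuous maps under (A2).

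## Appendix A. Generic Graph Matrix Descriptions

*Proof of Proposition 1.* Let $w$ collect the free parameters: the diagonal and edge entries of a GMD, or the edge weights of a Laplacian. For almost every choice they are algebraically independent over $\mathbb Q$. We assume this and treat them as indeterminates. Put $\mathbb K=\mathbb Q(w)$. Let $\psi$ be the characteristic polynomial of $S$, divided by $\lambda$ in the Laplacian case. In both cases $\psi(0)\ne0$, using connectivity for the Laplacian.

*Step 1: if $\deg\psi\ge2$, no root lies in $\mathbb K$.* Such a root would be a nonzero polynomial $p(w)$, because $\psi$ is monic over $\mathbb Q[w]$. It would be an eigenvalue for every real value of the parameters. Thus $|p(w)|\le\|S(w)\|$, and $p$ is a linear form.

For a GMD, set all parameters to zero except $s_{aa},s_{bb},s_{ab}$, for one edge $\{a,b\}$. Then $\psi$ becomes $\lambda^{N-2}$ times a quadratic whose discriminant $(s_{aa}-s_{bb})^2+4s_{ab}^2$ is not a square. Hence these three coefficients of $p$ vanish. This holds for every edge, so $p=0$, a contradiction.

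For a Laplacian, keeping a single edge of weight one shows that each coefficient of $p$ is $0$ or $2$. Keeping two adjacent edges of weight one shows that their coefficients sum to $0$, $1$ or $3$. Both are therefore zero. Since $N\ge3$, every edge is adjacent to another, and again $p=0$.

*Step 2: $\psi$ has distinct roots, and its Galois group is the full symmetric group.* We use the standard specialization theorem [12, Ch. VII, §2]. If setting some parameters to zero turns the monic polynomial $\psi$ into one with distinct roots, then $\psi$ has distinct roots, and its Galois group contains that of the specialization as a permutation group.

Induct on $m=\deg\psi$, the case $m=1$ being trivial. Choose a node $a$ whose deletion leaves the graph connected, and set the weights of its edges to zero. Then $\psi$ becomes $(\lambda-s_{aa})\psi_0$ or $\lambda\psi_0$, where $\psi_0$ belongs to the smaller graph. By induction, the roots are distinct and the Galois group contains all permutations fixing one particular root. By Step 1 it also moves that root. It therefore contains all permutations.

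*Step 3: minors.* Since $\psi$ is irreducible, the eigenvectors for its roots can be rescaled to have the form $q(\lambda_i)$ for a single $q\in\mathbb K[\lambda]^N$. The Galois group permutes these vectors arbitrarily.

Fix a row set $T$ with $0<|T|<N$. For a GMD, if one minor with rows $T$ vanished, all would vanish, contradicting the invertibility of $V$.

For a Laplacian there are two classes of minors with rows $T$, according to whether the constant eigenvector $\mathbf 1$ is used. Within a class, all vanish or none does. The nonconstant eigenvectors span $\mathbf 1^\perp$, whose restriction to $T$ is all of $\mathbb R^T$. So some minor avoiding $\mathbf 1$ is nonzero. Exchanging a suitable column for $\mathbf 1$ gives a nonzero minor in the other class. ∎

We record a consequence for Appendix C. For these Laplacians, the indicator $u$ of a nonempty proper set of nodes is orthogonal to no eigenvector. Indeed, $u^{\mathsf T}\mathbf 1>0$. If $u^{\mathsf T}q(\lambda_i)=0$ for one root, the same would hold for all roots, and $u$ would be constant.

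## Appendix B. Lipschitz Maps That Create No Frequencies

Write $\mathcal H_i=\{x:v_i^{\mathsf T}x=0\}$. Under (A1), every line parallel to a coordinate axis meets $\mathcal H_i$. This gives a fact that we use repeatedly.

**(Z)** A function that vanishes on $\mathcal H_i$ and is independent of one coordinate is identically zero.

*Proof of Theorem 2.* Let $U_t$ be a set of two coordinates ignored by $\Phi_t$, and put

$$Z_t=\{\xi\in\mathbb R^N:\xi_a=0\text{ for all }a\in U_t\}.$$

Let $\widehat\Phi_t$ be the Euclidean Fourier transform of $\Phi_t:\mathbb R^N\to\mathbb R$, as a tempered distribution. For $a\in U_t$ we have $\xi_a\widehat\Phi_t=0$, so $\widehat\Phi_t$ is supported in $Z_t$. Let $\Sigma=\bigcup_t\operatorname{supp}\widehat\Phi_t$.

If $\Sigma\subseteq\{0\}$, then $\Phi$ is a polynomial map. Being Lipschitz, it is affine, and hence a LSIGF. We assume that $\Sigma\not\subseteq\{0\}$ and derive a contradiction.

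*Step 1: choice of a point.* Put $T(\xi)=\{t:\xi\in Z_t\}$. Choose $\xi^0\in\Sigma\setminus\{0\}$ for which $T=T(\xi^0)$ has the least size. This set is nonempty. Let $O$ be an open ball around $\xi^0$ that avoids $0$ and every $Z_t$ with $t\notin T$. Then

$$\widehat\Phi_t=0\ \text{ on }O\qquad\text{for }t\notin T. \tag{5}$$

Every $\xi\in\Sigma\cap O$ has $T(\xi)\subseteq T$, so $T(\xi)=T$ by minimality. Fixing $t_0\in T$ and $a\in U_{t_0}$, we obtain

$$\Sigma\cap O\subseteq\{\xi:\xi_a=0\}. \tag{6}$$

*Step 2: counting lines.* Consider the $N$ lines $\xi^0+\mathbb Rv_i$, and let $t\notin T$. If the $i$th line meets $Z_t$, then the nonzero vector $\xi^0|_{U_t}\in\mathbb R^2$ is parallel to $v_i|_{U_t}$. The $2\times2$ minors of $V$ are nonzero, so this happens for at most one $i$. Let $\mathcal I$ be the set of indices whose line misses every $Z_t$ with $t\notin T$. Then

$$|\mathcal I|\ge N-(N-|T|)=|T|. \tag{7}$$

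*Step 3: for $i\in\mathcal I$, the distribution $\widehat F_i$ vanishes near $\xi^0$.* Let $\pi$ be the orthogonal projection onto $\mathcal H_i$. For $t\notin T$, the point $\pi\xi^0$ lies outside the closed subspace $\pi Z_t$. For $t\in T$, the map $\pi$ is injective on $Z_t$ because $v_i\notin Z_t$. In that case there is a constant $C$ with $\|\xi-\xi^0\|\le C\|\pi\xi-\pi\xi^0\|$ on $Z_t$.

Hence some open neighborhood $W\subseteq\mathcal H_i$ of $\pi\xi^0$ satisfies

$$\pi^{-1}(W)\cap Z_t\subseteq O\qquad\text{for every }t. \tag{8}$$

Since $0\in Z_t\setminus O$, we have $0\notin W$. Take a Schwartz function $\varphi$ on $\mathcal H_i$ whose Fourier transform $\chi$ has compact support in $W$ and equals $1$ near $\pi\xi^0$. Define

$$g(x)=\int_{\mathcal H_i}F_i(x-y)\,\varphi(y)\,dy .$$

By (1), $g$ vanishes on $\mathcal H_i$. It is also bounded. Indeed, $\int\varphi=\chi(0)=0$, so $|g(x)|\le\operatorname{Lip}(F_i)\int\|y\|\,|\varphi(y)|\,dy$.

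Its Fourier transform is $\widehat g=(\chi\circ\pi)\widehat F_i$. By (8) and (6), this has compact support in $\{\xi_a=0\}$. A compactly supported distribution has some finite order $m$, and it annihilates every smooth function whose derivatives of order at most $m$ vanish on its support [13, Theorem 2.3.3]. Thus $\xi_a^{m+1}\widehat g=0$.

It follows that the smooth function $g$ is a polynomial in $x_a$. Being bounded, it is independent of $x_a$, and (Z) gives $g=0$. Since $\chi\circ\pi=1$ near $\xi^0$, the claim follows.

*Step 4: contradiction.* By (5) and Step 3, on a neighborhood of $\xi^0$ we have

$$\sum_{t\in T}V_{ti}\widehat\Phi_t=0\qquad\text{for all }i\in\mathcal I.$$

By (7) and (A2), this system forces $\widehat\Phi_t=0$ there for all $t\in T$. Together with (5), this contradicts $\xi^0\in\Sigma$. ∎

## Appendix C. Continuous Maps That Create No Frequencies

Write $\Delta_uf(x)=f(x+u)-f(x)$.

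**Lemma 8.** *Assume (A1), and let $\Phi$ be $K$-local and satisfy (1). Suppose that every node in the support of $u$ is more than $2K$ hops from a node $b$. Then $\Delta_uF_i$ is independent of $x_b$. If also $u\in\mathcal H_i$, then $\Delta_uF_i=0$.*

*Proof.* No ball of radius $K$ contains both $b$ and a node in the support of $u$. So each $\Delta_u\Phi_t$ is independent of $x_b$, and so is $\Delta_uF_i$. If $u\in\mathcal H_i$, then $\Delta_uF_i$ vanishes on $\mathcal H_i$, and (Z) applies. ∎

*Proof of Theorem 4.* Let $\Phi$ be continuous and $K$-local, and let it satisfy (1). We show that it is linear whenever $K$ is below the stated bounds.

*Step 1: $r\ge2K+2$, or $K=0$.* In either case, for each edge $\{a,a'\}$ some node $b$ is more than $2K$ hops from both endpoints. For $K=0$ this uses $N\ge3$.

By Lemma 8, $F_i$ is invariant under translation by multiples of $e_a/V_{ai}-e_{a'}/V_{a'i}$. These vectors span $\mathcal H_i$, because the graph is connected. Hence $F_i(x)=f(\tilde x_i)$ with $f$ continuous and $f(0)=0$.

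The first part of Lemma 8, with $u$ a multiple of $e_a$, shows that $f(z+s)-f(z)$ does not depend on $z$. So $f$ is additive, and therefore linear. This proves the bound $\lfloor r/2\rfloor$ and lets us assume $K\ge1$.

*Step 2: if $d(a,b)\ge2K+2$, every $F_i$ is a polynomial in $x_a$.* The vector $u_j=(S-\lambda_jI)e_a$ lies in $\mathcal H_j$ and is supported on $\mathcal B(a,1)$. By Lemma 8, $F_j$ is invariant along $u_j$. Fix $i$ and $s\in\mathbb R$, and apply

$$\prod_{j\ne i}\Delta_{s u_j/(\lambda_i-\lambda_j)}$$

to the identity $\Phi_b=\sum_jV_{bj}F_j$. The operator annihilates $\Phi_b$ by locality, and it annihilates each $F_j$ with $j\ne i$. On $F_i$, every factor acts as $\Delta_{se_a}$, because $u_j=u_i+(\lambda_i-\lambda_j)e_a$. Since $V_{bi}\ne0$,

$$\Delta_{se_a}^{N-1}F_i=0\qquad\text{for all }s.$$

By Fréchet's theorem, a continuous function of one variable whose differences of order $N-1$ all vanish is a polynomial. This proves the claim. The same argument applies to $x_b$.

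*Step 3: $\Phi$ is Lipschitz and $D\ge2K+2$.* Take $a,b$ with $d(a,b)=D$. By Step 2, $F_i(x)=\alpha(x')x_a+\beta(x')$, where $x'$ collects the other coordinates. The function $\alpha$ is constant, since otherwise a fixed change in $x'$ would produce an unbounded change in $F_i$ as $x_a\to\infty$.

Now $F_i-\alpha\tilde x_i/V_{ai}$ is independent of $x_a$ and vanishes on $\mathcal H_i$. By (Z), $F_i$ is linear. This proves the bound $\lfloor D/2\rfloor$.

*Step 4: $D\ge3K+1$.* Take $a,b$ with $d(a,b)=D$. Step 2 applies because $K\ge1$, so we may define

$$g_i=\partial_aF_i/V_{ai},\qquad \bar g_i=\partial_bF_i/V_{bi}.$$

Every $t\in\mathcal B(a,K)$ is more than $2K$ hops from $b$. By Lemma 8, $F_i$ is invariant along $e_t/V_{ti}-e_a/V_{ai}$. Hence $\partial_tF_i$ exists and equals $V_{ti}g_i$. For such $t$,

$$\partial_a\Phi_t=\sum_iV_{ti}V_{ai}\,g_i=\partial_t\Phi_a .$$

The right side depends only on the entries of $x$ in $\mathcal B(a,K)$. For all other $t$, locality gives $\partial_a\Phi_t=0$. So $g_i$ depends only on the entries in $\mathcal B(a,K)$. Likewise, $\bar g_i$ depends only on those in $\mathcal B(b,K)$.

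For $x\in\mathcal H_i$, condition (1) and the first part of Lemma 8 give

$$0=F_i\Big(x+\frac{se_a}{V_{ai}}-\frac{se_b}{V_{bi}}\Big)-F_i(x)=\Delta_{se_a/V_{ai}}F_i(x)+\Delta_{-se_b/V_{bi}}F_i(x).$$

Dividing by $s$ and letting $s\to0$ shows that $g_i=\bar g_i$ on $\mathcal H_i$.

The two balls are disjoint, and some node on a shortest path from $a$ to $b$ lies in neither. By adjusting the value at that node, any values on the two balls extend to a point of $\mathcal H_i$. Hence $g_i$ is constant. Applying (Z) to $F_i-g_i\tilde x_i$ shows that $F_i$ is linear. This proves the bound $\lceil D/3\rceil$. ∎

*Proof of Theorem 5.*

*Step 1: the graph.* Put $q=K(2K+1)$ and $n=K^2+q+1$. A *block* consists of a clique on $n$ nodes and a path $p_1,\dots,p_K$, called its *tail*, with $p_K$ joined to every clique node. Place one block at each position of a cycle of length $2K+1$, and completely join the cliques at adjacent positions.

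Let $X$ be the union of the cliques. Any two nodes of $X$ are within $K$ hops, and so are any two nodes of one block. A node at distance $j\in\{0,\dots,K\}$ from $X$ has its farthest node at distance $j+2K$. Thus $r=2K$ and $D=3K$. There are $q$ tail nodes in total.

*Step 2: the weights.* Let $A$ be a Laplacian of one block and $B$ a Laplacian of the cycle, both with algebraically independent positive weights. Let $u$ be the indicator of the clique within a block. Set

$$S=I\otimes A+\varepsilon B\otimes uu^{\mathsf T}.$$

Then $S\mathbf 1=0$. For small $\varepsilon>0$, the off-diagonal entries are negative on the edges from Step 1 and zero elsewhere. So $S$ is a Laplacian of that graph.

Let $(\mu_k,c_k)$ be the eigenpairs of $B$, and put $A_k=A+\varepsilon\mu_kuu^{\mathsf T}$. An eigenbasis of $S$ consists of the vectors $c_k\otimes w$, with $w$ an eigenvector of $A_k$.

By Appendix A, the $\mu_k$ are distinct and the $c_k$ have no zero entries. Also, $A$ has distinct eigenvalues, and its eigenvectors have no zero entries and are not orthogonal to $u$. By continuity, each $A_k$ has these three properties when $\varepsilon$ is small.

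If $A_k$ and $A_l$, with $k\ne l$, shared an eigenvalue with eigenvectors $w$ and $w'$, then

$$0=w'^{\mathsf T}(A_k-A_l)w=\varepsilon(\mu_k-\mu_l)(u^{\mathsf T}w)(u^{\mathsf T}w'),$$

which is impossible. So $S$ has distinct eigenvalues and satisfies (A1).

*Step 3: a space of convolutions.* Let $e\in\mathbb R^{n+K}$ be the indicator of $p_1$. For $y\in\mathbb R^{n+K}$, let $h_y$ be the polynomial of degree less than $N$ with

$$h_y(\lambda)=\frac{w^{\mathsf T}y}{w^{\mathsf T}e}$$

for every eigenpair $(\lambda,w)$ of every $A_k$. Then $h_y(A_k)e=y$ for all $k$. The map $y\mapsto h_y(S)$ is linear and injective.

Let $Y$ be the space of all $y$ such that, for $0\le m<K$, the vector $A^my$ vanishes on the tail and is orthogonal to $u$. Then

$$\dim Y\ge n+K-K(K+1)=q+1.$$

The vectors $A^me$, for $0\le m<K$, form a basis of the signals supported on the tail. In particular, they are orthogonal to $u$. For $y\in Y$ and $m<K$, induction on $m$ gives $A_k^me=A^me$ and $A_k^my=A^my$. Therefore $h_y(A_k)A^me=A^my$ for every $k$. Since the $c_k$ form a basis,

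$$h_y(S)(c\otimes A^me)=c\otimes A^my\qquad\text{for all }c\in\mathbb R^{2K+1}.$$

Take $c$ to be a coordinate vector. The column of $h_y(S)$ at any tail node is then supported on the clique of the same block. Since $h_y(S)$ is symmetric, we obtain two facts for $y\in Y$:

- The row at a tail node is supported on $X$.
- The row at a clique node is supported on $X$ and the tail of its own block.

*Step 4: the map.* Let $x_X$ denote the restriction of $x$ to $X$. Consider the equations $[h_y(S)x]_t=0$, one for each tail node $t$. These are $q$ homogeneous linear equations in $y\in Y$, whose coefficients are linear forms in $x_X$.

Since $\dim Y>q$, there is a nonzero solution over the field of rational functions in $x_X$. Clear the denominators and multiply by one coordinate of $x_X$. This gives a nonzero polynomial solution $y(x_X)\in Y$ with $y(0)=0$. Define

$$\Phi(x)=h_{y(x_X)}(S)\,x .$$

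Every tail node outputs zero. The output of a clique node depends only on $x_X$ and the values on its own tail. Hence $\Phi$ is $K$-local.

Moreover, $F_i(x)=h_{y(x_X)}(\lambda_i)\,\tilde x_i$, so (1) holds. For some $i$, the first factor is a nonzero polynomial that vanishes at the origin. That $F_i$ has degree at least two, so $\Phi$ is nonlinear. The remaining assertions follow from Theorem 4. ∎

## Appendix D. Created Frequency Content

*Proof of Theorem 6.* Mollification preserves locality and the Lipschitz bound, and the mollified maps converge uniformly to $\Phi$. We may therefore assume that $\Phi$ is smooth when proving (3).

Let $w(x)$ be the derivative of $\Phi$ in the direction $v_i$. Then $\|w(x)\|\le L$, and $w_t$ depends only on the entries in $\mathcal B(t,K)$. By Gaussian integration by parts, the minimizer in $\mathcal E_i$ is $h=\mathbb E[\tilde x_iF_i]=\mathbb E[v_i^{\mathsf T}w]$. Put $G(x)=F_i(x)-h\tilde x_i$, so that

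$$\mathcal E_i=\mathbb E[G(x)^2],\qquad \mathcal C_i=\mathbb E[G(x-\tilde x_iv_i)^2].$$

For $z\sim\mathcal N(0,1)$ and Lipschitz $f$, the Gaussian Poincaré inequality states that $\operatorname{Var}f(z)\le\mathbb E[f'(z)^2]$. Apply it to the odd extensions of $f-f(0)$ from each half-line, and average the two results. This gives

$$\mathbb E[(f(z)-f(0))^2]\le\mathbb E[f'(z)^2].$$

Use this inequality along $v_i$, conditionally on the independent vector $x-\tilde x_iv_i$. Together with the triangle inequality in $L^2$, it yields

$$\big(\sqrt{\mathcal C_i}-\sqrt{\mathcal E_i}\big)^2\le\mathbb E\big[(G(x)-G(x-\tilde x_iv_i))^2\big]\le\operatorname{Var}(v_i^{\mathsf T}w).$$

Now write $w-\mathbb Ew=\sum_am_a$, where

$$m_a=\mathbb E[w\mid x_1,\dots,x_a]-\mathbb E[w\mid x_1,\dots,x_{a-1}].$$

By locality and independence, the vector $m_a$ is supported on $\mathcal B(a,K)$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give

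$$\operatorname{Var}(v_i^{\mathsf T}w)=\sum_a\mathbb E[(v_i^{\mathsf T}m_a)^2]\le\delta_i\sum_a\mathbb E\|m_a\|^2\le\delta_iL^2 .$$

This proves (3).

For (4), write $v_i^{\mathsf T}\Psi(x)=\gamma_0+\sum_j\gamma_j\tilde x_j$. The residual $v_i^{\mathsf T}(\Phi-\Psi)$ is orthogonal to all affine functions. Thus $\mathcal E_i(\Phi)$ equals the second moment of this residual plus $\gamma_0^2+\sum_{j\ne i}\gamma_j^2$, and the latter quantity is $\mathcal C_i(\Psi)$. ∎

*Proof of Proposition 7.* Take the nodes $(p,q)\in\{1,\dots,n\}^2$, joined when they share a row or a column. Choose a Laplacian as in Proposition 1. For $v_i=\mathbf 1/n$ and $K=1$, we have $\delta_i=(2n-1)/n^2\le2/n$. Define

$$\alpha_p=\frac1{\sqrt n}\sum_qx_{pq},\qquad\beta_q=\frac1{\sqrt n}\sum_px_{pq},\qquad\Phi_{pq}(x)=\frac{\sin\alpha_p\,\sin\beta_q}{\sqrt n}.$$

This map is $1$-local. It is $2$-Lipschitz because $x\mapsto\alpha$ and $x\mapsto\beta$ have norm one. Its coefficient at $v_i$ is $F_i=PQ/\sqrt n$, where $P=n^{-1/2}\sum_p\sin\alpha_p$ and $Q=n^{-1/2}\sum_q\sin\beta_q$.

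Given $\tilde x_i$, the Gaussian vectors $\alpha$ and $\beta$ are independent and identically distributed, with covariance $I-\mathbf 1\mathbf 1^{\mathsf T}/n$. For centered jointly Gaussian $z,z'$ with common variance $s$ and covariance $c$, we have $\mathbb E[\sin z\sin z']=\exp(-s)\sinh c$. With $s=1-1/n$, this gives

$$\sqrt{n\,\mathcal C_i}=\mathbb E[P^2\mid\tilde x_i=0]=\exp(-s)\big(\sinh s-(n-1)\sinh(1/n)\big)\longrightarrow\frac{\sinh1-1}{\mathrm e}.$$

Since $F_i$ is even, the minimizer in $\mathcal E_i$ is $h=0$. By Jensen's inequality,

$$\sqrt{n\,\mathcal E_i}=\Big(\mathbb E\big[\mathbb E[P^2\mid\tilde x_i]^2\big]\Big)^{1/2}\ge\mathbb E[P^2]=\frac{\sinh1}{\mathrm e}.$$

The ratio of the left side of (3) to $L\sqrt{\delta_i}$ therefore has lower limit at least $1/(2\sqrt2\,\mathrm e)>1/8$. Keeping only large $n$ gives the required sequence. ∎
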